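# Optimal Exponents for the Testing Error of Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the excess classification error of tail-averaged stochastic gradient descent for kernel least-squares, when the labels have margin $\delta$. With regularization parameter $\lambda$, the known general bounds decay as $\exp(-c\lambda^2\delta^2n)$. For the same algorithm and assumptions we obtain $\exp(-c\lambda\delta^2n)$, and we show that no learning rule has a better exponent in the worst case. We then treat the unregularized recursion, which had been left open. For a Sobolev kernel of order $s$ on $\mathbb R^d$, a fixed step-size and noisy labels, its excess error is $\exp(-n^{\min(1-d/(2s),\,2/3)+o(1)})$.

## 1. Introduction

A classifier trained by stochastic gradient descent (SGD) can be judged by its testing *loss* or by its testing *error*. For least-squares in a reproducing kernel Hilbert space, the excess loss decays polynomially, and averaged SGD attains the optimal rates (Dieuleveut and Bach, 2016).

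The error can decay much faster. When the conditional probabilities of the labels stay away from $1/2$, exponential rates hold for batch estimators (Koltchinskii and Beznosova, 2005; Audibert and Tsybakov, 2007). Pillaud-Vivien, Rudi and Bach (2018), referred to as [PRB] below, obtained such a rate for one pass of regularized SGD. Their work leaves two questions.

First, what is the right exponent? Theirs is of order $\lambda^2\delta^2n$ in general, and of order $\lambda^{1+1/\beta}\delta^2n$ when the covariance eigenvalues decay as $j^{-\beta}$. Since $\lambda$ must be small for the ridge solution to have the correct sign, the power of $\lambda$ governs the number of observations needed.

Second, what happens without regularization? A suitable $\lambda$ depends on the unknown distribution. In their conclusion, [PRB] report fast convergence of unregularized recursions in experiments and leave the analysis open.

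We answer both questions. Section 2 gives the set-up, and Section 3 gives examples and earlier results. Section 4 derives deviation inequalities from a recursion that runs backwards in time. Section 5 applies them to the testing error. Proofs are in the Appendix.

**Main contributions.** (a) Theorem 4 improves the exponent in the main theorem of [PRB] to order $\lambda\delta^2n$, with no additional assumption. (b) Theorem 5 shows that the new exponent is minimax optimal in all its parameters. (c) Theorem 6 gives upper and lower bounds for unregularized SGD. Their exponents match up to a constant for $s\le 3d/2$, and up to a logarithm for smoother kernels.

## 2. Problem Set-up

### 2.1 Generic assumptions

Let $\rho$ be a distribution on $\mathcal X\times\{-1,1\}$ with marginal $\rho_{\mathcal X}$, and let $g_*(x)=\mathbb E(y|x)$. Let $\mathcal H$ be a reproducing kernel Hilbert space with kernel $K$ and norm $\|\cdot\|$. We write $K_x=K(x,\cdot)$ and $\Sigma=\mathbb E[K_x\otimes K_x]$. The first four assumptions are those of [PRB].

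**(A1)** $|g_*(x)|\ge\delta$ almost surely, where $\delta\in(0,1]$.

**(A2)** $\mathcal H$ is separable and $K(x,x)\le R^2$ for all $x$.

**(A3)** The observations $(x_k,y_k)_{k\ge1}$ are independent with law $\rho$.

### 2.2 Ridge regression

Fix an initial point $g_0\in\mathcal H$, typically $0$. For $\lambda>0$, let $g_\lambda$ minimize $\mathbb E(y-g(x))^2+\lambda\|g-g_0\|^2$ over $\mathcal H$. It satisfies $\mathbb E[(y-g_\lambda(x))K_x]=\lambda(g_\lambda-g_0)$.

**(A4)** $\lambda>0$ and $\operatorname{sign}(g_*(x))\,g_\lambda(x)\ge\delta/2$ almost surely.

Let $M\ge1$ be an almost sure bound on $|y-g_\lambda(x)|$, for instance $M=2+\|g_*-g_\lambda\|_{L_\infty}$. We set
$$\Lambda=\frac{\lambda\delta^2}{M^2R^2},\qquad D=\Sigma(\Sigma+\lambda I)^{-2},\qquad V=\operatorname*{ess\,sup}_x\,\langle K_x,DK_x\rangle .$$
Note that
$$V\le R^2\|D\|_{\rm op}\le R^2\min\{\operatorname{Tr}D,\ 1/(4\lambda)\}.\tag{1}$$

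### 2.3 From pointwise deviations to testing error

Let $\mathcal R(g)=\rho(\operatorname{sign}g(x)\ne y)$ and $\mathcal R^*=\mathcal R(g_*)$. The excess error $\mathcal R(g)-\mathcal R^*$ is the integral of $|g_*|$ over the set where the signs of $g$ and $g_*$ differ. For a random $\hat g$, put $p(z)=\mathbb P(\operatorname{sign}\hat g(z)\ne\operatorname{sign}g_*(z))$. Fubini's theorem and (A1) give
$$\delta\int p\,d\rho_{\mathcal X}\ \le\ \mathbb E[\mathcal R(\hat g)-\mathcal R^*]\ \le\ \int p\,d\rho_{\mathcal X}.\tag{2}$$
It is therefore enough to control one test point at a time, as in Audibert and Tsybakov (2007) and Cabannes, Bach and Rudi (2021).

## 3. Concrete Examples and Related Work

The following assumptions are used only for the unregularized recursion.

**(A5)** $\mathcal X=\mathbb R^d$ and $K(x,x')=\kappa(x-x')$, with $R^2=\kappa(0)$. The kernel is either a Matérn kernel, with $\mathcal H=W^{s,2}(\mathbb R^d)$ and $s>d/2$, or a Gaussian kernel, for which we set $s=\infty$.

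**(A6)** $\rho_{\mathcal X}$ has a bounded density. For some $c_\rho>0$, all $z$ in its support $\mathcal S$ and all $r\le1$, we have $\rho_{\mathcal X}(B(z,r))\ge c_\rho r^d$.

**(A7)** $g_*$ has a version in $\mathcal H$, still denoted by $g_*$.

For example, take the Abel kernel $e^{-|x-x'|}$, for which $s=(d+1)/2$. Let the inputs be uniform on two disjoint closed balls, one for each class, and flip each label with a fixed probability below $1/2$. This instance of Example 1 of [PRB] satisfies (A1) and (A5)–(A7).

**Exponential rates.** The main theorem of [PRB] bounds both $\mathbb P(\mathcal R\ne\mathcal R^*)$ and the expected excess error of tail-averaged SGD by a quantity of the form
$$4\exp\Big(-\frac{c\,n\delta^2}{M^2R^2\operatorname{Tr}D+\delta MR^2/\lambda}\Big).\tag{3}$$
In their statement the residual bound $M$ appears as $1+\|\tilde g_*-g_\lambda\|_\infty$, where $\tilde g_*$ is the $L_2$ projection of $g_*$ on the closure of $\mathcal H$.

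Nitanda and Suzuki (2019) extended exponential convergence to smooth convex losses, with an exponent proportional to $\lambda^2n/R^4$. Further extensions cover random features (Yashima et al., 2021), structured prediction (Cabannes et al., 2021), several classes (Vigogna et al., 2022) and the hinge loss (Cabannes and Vigogna, 2023). To our knowledge, (3) has remained the best bound for SGD under (A1)–(A4).

**Deviations of SGD.** Mou et al. (2020) and Durmus et al. (2022) give high-probability bounds for averaged linear recursions in finite dimension. The latter scale the step-size inversely with the order of the moment, whereas we need a fixed step-size at exponentially small failure probabilities. Liu, Shang and Yang (2023) control unregularized kernel SGD in supremum norm, with vanishing step-sizes and polynomially small failure probabilities. For decreasing step-sizes, multiplicative noise is known to produce Weibull or heavier tails (Khodadadian and Zubeldia, 2025; Agrawal et al., 2026).

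## 4. Stochastic Gradient Descent

Let $\lambda\ge0$ and $n\ge2$. Throughout, the step-size satisfies $0<\gamma\le(R^2+2\lambda)^{-1}$, as in [PRB]. The iterates and their tail average are
$$g_k=g_{k-1}-\gamma\big[(g_{k-1}(x_k)-y_k)K_{x_k}+\lambda(g_{k-1}-g_0)\big],\qquad \bar g_n=\frac1m\sum_{k=0}^na_kg_k .$$
Here $a_k=\mathbf 1\{k\ge\lfloor n/2\rfloor\}$ and $m=\sum_{k=0}^n a_k\in[n/2,n]$. The normalization in [PRB] differs by a positive factor, which does not change the classifier.

### 4.1 Reformulation as a backward recursion

Let $g_\circ=g_\lambda$ if $\lambda>0$. If $\lambda=0$, assume (A7) and let $g_\circ=g_*$. The error $\eta_k=g_k-g_\circ$ satisfies $\eta_k=A_k\eta_{k-1}+\gamma\varepsilon_k$, where
$$A_k=(1-\gamma\lambda)I-\gamma K_{x_k}\otimes K_{x_k},\qquad r_k=y_k-g_\circ(x_k),\qquad\varepsilon_k=r_kK_{x_k}-\mathbb E[r_kK_{x_k}].$$
We have $0\preccurlyeq A_k\preccurlyeq(1-\gamma\lambda)I$. For a test vector $f\in\mathcal H$, define
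$$u_n=\gamma f,\qquad u_{k-1}=A_ku_k+\gamma a_{k-1}f,\qquad W(f)=\sum_{k=1}^n\langle u_k,\varepsilon_k\rangle .$$
Thus $u_k=U_kf$, where $U_k=\gamma\sum_{j=k}^na_jA_{k+1}\cdots A_j$ depends only on $x_{k+1},\dots,x_n$.

**Lemma 1 (Duality and energy).** *For any inputs and any vectors $\eta_0,\varepsilon_1,\dots,\varepsilon_n$, the solution of $\eta_k=A_k\eta_{k-1}+\gamma\varepsilon_k$ satisfies*
$$\sum_{k=0}^na_k\langle f,\eta_k\rangle=\frac1\gamma\langle u_0,\eta_0\rangle+\sum_{k=1}^n\langle u_k,\varepsilon_k\rangle.\tag{4}$$
*Moreover, for $0\le j\le n$,*
$$\frac1\gamma\|u_j\|^2+\sum_{k>j}\big(u_k(x_k)^2+\lambda\|u_k\|^2\big)\le2\sum_{k\ge j}a_k\langle f,u_k\rangle.\tag{5}$$

When the observations are revealed from last to first, $W(f)$ is a martingale, and (5) controls $\sum_k u_k(x_k)^2$ on every sample path. Energy inequalities of this kind are classical for the forward recursion (Cesa-Bianchi, Long and Warmuth, 1996; Hassibi, Sayed and Kailath, 1996). We apply one to its adjoint.

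### 4.2 Deviations with regularization

**Proposition 2.** *Assume (A2), (A3) and $\lambda>0$.*

*(a) If $\|f\|\le R$ and $0<t\le M$, then $\mathbb P(W(f)\ge mt)\le\exp\big(-m\lambda t^2/(4M^2R^2)\big)$.*

*(b) Let $\tau\ge1$ and $v>0$. With probability at least $1-5e^{-\tau}$, all $f$ with $\|f\|\le1$ and $\langle f,Df\rangle\le v$ satisfy*
$$|W(f)|\le2500\,M\Big(\sqrt{n\operatorname{Tr}D}+\sqrt{nv\tau}+R\tau/\lambda\Big).$$

The trace is absent from (a), and in (b) it does not multiply $\tau$. This is the source of the gain over (3).

### 4.3 Deviations without regularization

Under (A5), define
$$s_0=\min\{s,3d/2\},\qquad h=(\gamma n)^{-1/(2s_0)},\qquad N=nh^d=n\,(\gamma n)^{-\max\{d/(2s),\,1/3\}}.$$

**Proposition 3.** *Assume (A3), (A5)–(A7), $\lambda=0$ and $\gamma n\ge1$. Let $z\in\mathcal S$ and $1\le\tau\le N$. With probability at least $1-3e^{-\tau}$,*
$$|\bar g_n(z)-g_*(z)|^2\le C\,\frac{\tau+\|g_0-g_*\|^2/\gamma}{N},$$
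*where $C$ depends only on $K$ and $\rho_{\mathcal X}$.*

## 5. Optimal Exponents for the Classification Error

### 5.1 Tail-averaged SGD with regularization

**Theorem 4.** *Assume (A1)–(A4), $\gamma\le(R^2+2\lambda)^{-1}$ and $n\ge\frac2{\gamma\lambda}\ln(5R\|g_0-g_\lambda\|/\delta)$. Then*
$$\mathbb E[\mathcal R(\bar g_n)-\mathcal R^*]\le\exp\Big(-\frac{\lambda\delta^2\,n}{200\,M^2R^2}\Big).\tag{6}$$
*There are also universal constants $c,C>0$ such that, if in addition $n\ge CM^2R^2\operatorname{Tr}D/\delta^2$,*
$$\mathbb P\big(\mathcal R(\bar g_n)\ne\mathcal R^*\big)\le5\exp\Big(-\frac{c\,n\delta^2}{M^2V+\delta MR^2/\lambda}\Big).\tag{7}$$

A few comments follow.

- The algorithm, the assumptions, the step-size and the first condition on $n$ are those of [PRB].
- Bound (7) is (3) with $R^2\operatorname{Tr}D$ replaced by $V$. By (1), its exponent is at least of the order of the one in (3), and at least of order $n\Lambda$. Its extra condition on $n$ only excludes a range in which the exponent in (3) is bounded by a constant.
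- The gain can be a factor of order $R^2/\lambda$. Take $R^2/\lambda$ equally likely inputs with orthogonal features of norm $R$, and $g_0=0$. Then $g_\lambda=g_*/2$ and $\operatorname{Tr}D=R^2/(4\lambda^2)$.

### 5.2 A lower bound for all learning rules

**Theorem 5.** *Let $R>0$, $\delta\in(0,1]$, $M\ge2$ and $0<\lambda\le R^2/(10M^2)$. There are a kernel satisfying (A2) and two distributions satisfying (A1), (A4) with $g_0=0$, and $|y-g_\lambda(x)|\le M$, with the following property. For every $n$ and every rule $\hat g$ based on $n$ observations, one of the two distributions gives*
$$\mathbb E[\mathcal R(\hat g)-\mathcal R^*]\ge\frac\Lambda4\exp(-1200\,n\Lambda).$$

- The minimax exponent per observation therefore lies between $\Lambda/200$ and $1200\Lambda$. The dependence of (6) on each of $\lambda,\delta,R,M$ is optimal.
- The restriction on $\lambda$ is natural. For $g_0=0$ one has $\lambda\|g_\lambda\|^2\le1$, so $M=1+R/\sqrt\lambda$ is always admissible.

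### 5.3 Tail-averaged SGD without regularization

**Theorem 6.** *Assume (A1), (A3), (A5)–(A7) and $\lambda=0$. There are $c,C,t_0>0$, depending only on $K,\rho,g_0$, such that the following holds whenever $\gamma\le R^{-2}$ and $\gamma n\ge t_0$.*

*(a) $\mathbb E[\mathcal R(\bar g_n)-\mathcal R^*]\le\mathbb P(\mathcal R(\bar g_n)\ne\mathcal R^*)\le e^{-cN}$.*

*(b) If $\mathcal R^*>0$, then*
$$\mathbb E[\mathcal R(\bar g_n)-\mathcal R^*]\ge\begin{cases}e^{-CN}&\text{if }s\le3d/2,\\ e^{-CN\ln(\gamma n)}&\text{if }s>3d/2.\end{cases}$$

*(c) If $\mathcal R^*=0$, then $\mathbb P(\mathcal R(\bar g_n)\ne\mathcal R^*)\le e^{-cn}$.*

The theorem has the following consequences.

- For a fixed step-size, $N\asymp n^{\min(1-d/(2s),\,2/3)}$. The choice $\gamma=R^{-2}$ requires no knowledge of the distribution.
- The lower bound holds for *every* noisy distribution satisfying the assumptions. With the Abel kernel and a fixed step-size, the excess error is $\exp(-\Theta(n^{1/(d+1)}))$.
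- Smoothness beyond $s=3d/2$ does not improve the power of $n$. The reason is that $\ell$ observations alternating between two nearby inputs can move the prediction by $\sqrt\ell$ during $\ell$ steps. This changes the sign of the average once $\ell^{3/2}\gtrsim n$.
- The synthetic experiment of [PRB] has noiseless labels, so it falls under (c). With noise, the step-size $\gamma=t_0/n$ restores a rate $e^{-cn}$, but requires knowing $t_0$.

## 6. Conclusion

One pass of regularized SGD attains the minimax exponent of the testing error, up to a universal constant. With a fixed step-size and no regularization, label noise makes the rate a stretched exponential, whose power of $n$ we have identified.

Three questions remain: (a) closing the logarithmic gap in Theorem 6 for $s>3d/2$; (b) finding the optimal exponent for the logistic loss, since Lemma 1 uses the linearity of the recursion; (c) deciding whether a robust form of averaging removes the saturation at $n^{2/3}$.

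## Organization of the Appendix

- A. *Probabilistic lemmas*: two martingale inequalities.
- B. *Regularized SGD*: Lemma 1, Proposition 2 and Theorem 4.
- C. *Minimax lower bound*: Theorem 5.
- D. *Upper bounds without regularization*: Proposition 3 and Theorem 6(a), (c).
- E. *Lower bounds without regularization*: Theorem 6(b).

No result of [PRB] is used in the proofs.

## A. Probabilistic lemmas

The observations are revealed one at a time, in the order $n,n-1,\dots,1$ unless stated otherwise. We write $\mathbb E_k$ for integration over observation $k$, given those revealed before it.

For bounded adapted $X_k$, we have $\mathbb E_ke^{X_k}\le\exp(\mathbb E_k[e^{X_k}-1])$. Hence the exponentials of the partial sums of $X_k-\mathbb E_k[e^{X_k}-1]$ form a supermartingale. In particular,
$$\mathbb E\exp\sum_k\big(X_k-\mathbb E_k[e^{X_k}-1]\big)\le1.\tag{8}$$

**Lemma 7.** *Let $Z_k\in[0,1]$ be adapted and $\tau>0$. Each of the inequalities*
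$$\sum\mathbb E_kZ_k\le2\sum Z_k+2\tau,\qquad\sum Z_k\le2\sum\mathbb E_kZ_k+2\tau$$
*holds with probability at least $1-e^{-\tau}$, simultaneously for all partial sums.*

*Proof.* Apply the maximal inequality for nonnegative supermartingales with $X_k=-Z_k$, and then with $X_k=\ln(1+Z_k)$. On $[0,1]$, both $1-e^{-t}$ and $\ln(1+t)$ are at least $t/2$. ∎

The next lemma uses the Gaussian smoothing technique of Catoni and Giulini (2017).

**Lemma 8.** *Let $\zeta_k\in\mathcal H$ be bounded and adapted. Let $\phi\in C^2(\mathbb R)$ satisfy $\phi''\ge-2$ and $(e^\phi)''\le2$. Put*
$$F(f)=\sum_k\Big(\phi(\langle f,\zeta_k\rangle)-\mathbb E_k\big[e^{\phi(\langle f,\zeta_k\rangle)}-1\big]\Big),\qquad Y=\sum_k\big(\|\zeta_k\|^2+\mathbb E_k\|\zeta_k\|^2\big).$$
*For $\beta,\tau>0$, with probability at least $1-e^{-\tau}$, all $f\in\mathcal H$ satisfy $F(f)\le\tau+\|f\|^2/(2\beta)+\beta Y$.*

*Proof.* Let $\mathcal H_p$ be the span of the first $p$ vectors of an orthonormal basis. Let $G$ be centered Gaussian on $\mathcal H_p$ with covariance $\beta I$, independent of the data. For $f\in\mathcal H_p$, Taylor's formula and then the Donsker–Varadhan inequality give
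$$F(f)-\beta Y\le\mathbb E_GF(f+G)\le\frac{\|f\|^2}{2\beta}+\ln\mathbb E_Ge^{F(G)}.$$
By (8) and Fubini's theorem,
$$\mathbb E\exp\sup_{f\in\mathcal H_p}\Big[F(f)-\beta Y-\frac{\|f\|^2}{2\beta}\Big]\le1.$$
Monotone convergence and the continuity of $F$ extend this to the supremum over $\mathcal H$. Markov's inequality concludes. ∎

## B. Regularized SGD

### B.1 Proof of Lemma 1

We have $\eta_j=A_j\cdots A_1\eta_0+\gamma\sum_{k=1}^jA_j\cdots A_{k+1}\varepsilon_k$. Take the inner product with $a_jf$ and sum over $j$. Since the $A_k$ are self-adjoint, this gives (4).

Next, $A_ku_k=u_{k-1}-\gamma a_{k-1}f$ and $A_k^2\preccurlyeq A_k$. Therefore
$$\|u_{k-1}\|^2-2\gamma a_{k-1}\langle f,u_{k-1}\rangle\le\|A_ku_k\|^2\le\|u_k\|^2-\gamma u_k(x_k)^2-\gamma\lambda\|u_k\|^2 .$$
Summing over $k>j$ and using $\|u_n\|^2\le2\gamma\langle f,u_n\rangle$ gives (5). ∎

### B.2 Proof of Proposition 2(a)

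We have $\|U_k\|_{\rm op}\le\gamma\sum_{j\ge0}(1-\gamma\lambda)^j=1/\lambda$. Apply (5) with $j=0$, using $a_0=0$ and $2\langle f,u\rangle-\lambda\|u\|^2\le\|f\|^2/\lambda$. This gives
$$\sum_ku_k(x_k)^2\le mR^2/\lambda .$$

Let $\theta=\lambda t/(2M^2R^2)$ and $t_k=\theta r_ku_k(x_k)$. Then $\theta W(f)=\sum_k(t_k-\mathbb E_kt_k)$, and $|t_k|\le\theta MR^2/\lambda\le1/2$. Apply (8) with $X_k=\ln(1+t_k)\ge t_k-t_k^2$ to obtain
$$\mathbb Ee^{\theta W(f)}\le\exp(\theta^2M^2mR^2/\lambda).$$
Markov's inequality gives the claim. ∎

### B.3 Proof of Proposition 2(b)

Dividing the $r_k$ by $M$, we may assume $|r_k|\le1$. Put $b=R/\lambda$.

Define $\bar u_k=\bar U_kf$ by the backward recursion with $A_k$ replaced by $I-\gamma(\Sigma+\lambda I)$. The operator $\bar U_k$ is a function of $\Sigma$, and $0\preccurlyeq\bar U_k\preccurlyeq(\Sigma+\lambda I)^{-1}$. Consider four quadratic forms in $f$, with sums over $1\le k\le n$:
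$$Q=\sum u_k(x_k)^2,\quad P=\sum\|u_k\|_{L_2}^2,\quad\bar Q=\sum\bar u_k(x_k)^2,\quad\bar P=\sum\|\bar u_k\|_{L_2}^2\le n\langle f,Df\rangle.$$

**Step 1: a pathwise comparison.** Let $w_k=u_k-\bar u_k$ and $q_k=u_k(x_k)K_{x_k}-\Sigma\bar u_k$. Then $w_n=0$ and $w_{k-1}=w_k-\gamma(\lambda w_k+q_k)$. By Cauchy–Schwarz,
$$\|q_k\|\le R\big(|u_k(x_k)|+\|\bar u_k\|_{L_2}\big),\qquad\|\lambda w_k+q_k\|^2\le(\lambda+R^2)\Big(\lambda\|w_k\|^2+\frac{\|q_k\|^2}{R^2}\Big).$$
Since $\gamma(\lambda+R^2)\le1$, it follows that
$$\begin{aligned}\frac{\|w_{k-1}\|^2-\|w_k\|^2}\gamma&\le-2\langle w_k,q_k\rangle+\big(|u_k(x_k)|+\|\bar u_k\|_{L_2}\big)^2\\&\le-u_k(x_k)^2+2u_k(x_k)\bar u_k(x_k)+2|u_k(x_k)|\,\|\bar u_k\|_{L_2}+2\langle u_k,\bar u_k\rangle_{L_2}.\end{aligned}$$
The left sides sum to $\|w_0\|^2/\gamma\ge0$. Hence
$$Q\le2\sqrt{Q\bar Q}+2\sqrt{Q\bar P}+2\sqrt{P\bar P}\le Q/2+4\bar Q+12\bar P+P/8,$$
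that is, $Q\le8\bar Q+24\bar P+P/4$. Substitution now gives, for any $\Delta\ge0$,
$$P\le2Q+2\Delta\ \text{ and }\ \bar Q\le2\bar P+2\Delta\quad\Longrightarrow\quad Q+P\le240\bar P+101\Delta.\tag{9}$$
The linear inequality can be summed over an orthonormal basis, so (9) also holds for the traces of the four forms.

**Step 2: the traces.** We have $\operatorname{Tr}Q=\sum\|U_k^*K_{x_k}\|^2$ and $\operatorname{Tr}P=\sum\mathbb E_k\|U_k^*K_{x_k}\|^2$, and likewise with bars. Every summand is at most $b^2$. By Lemma 7 and (9) with $\Delta=b^2\tau$, with probability at least $1-2e^{-\tau}$,
$$\max\{\operatorname{Tr}Q+\operatorname{Tr}P,\ \operatorname{Tr}\bar Q+\operatorname{Tr}\bar P\}\le\Gamma:=240\,n\operatorname{Tr}D+101\,b^2\tau .$$

**Step 3: all directions.** Let $\theta=\min\{\sqrt{\tau/(nv)},1/(2b)\}$ and $\beta=\theta/\sqrt\Gamma$. Apply Lemma 8 to the three choices below; direct differentiation verifies its hypotheses. For $\|f\|\le\theta$ we have $|\langle f,\zeta_k\rangle|\le1/2$, which gives the last column.

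| $\zeta_k$ | $\phi(t)$ | lower bound on $F(f)$ |
|---|---|---|
| $r_kU_k^*K_{x_k}$ | $\ln(1+t+t^2/2)$ | $W-Q-P$ |
| $U_k^*K_{x_k}$ | $-t^2$ | $P/2-Q$ |
| $\bar U_kK_{x_k}$ | $\ln(1+t^2)$ | $\bar Q/2-\bar P$ |

On the event of Step 2, $Y\le\Gamma$ in each case. So, with probability at least $1-5e^{-\tau}$, the three quantities in the last column are at most $\Delta=\tau+\frac32\theta\sqrt\Gamma$ for all $\|f\|\le\theta$. By (9), $W\le240\bar P+102\Delta$ for these $f$.

Apply this to $\pm\theta f$, where $\|f\|\le1$ and $\langle f,Df\rangle\le v$:
$$|W(f)|\le240\,n\theta v+102\,\tau/\theta+153\sqrt\Gamma\le342\sqrt{nv\tau}+204\,b\tau+153\sqrt\Gamma .$$
Finally, $\sqrt\Gamma\le16\sqrt{n\operatorname{Tr}D}+11b\tau$. ∎

### B.4 Proof of Theorem 4

Take $f=K_z$ in (4). Since $\gamma\lambda\le1/2$, the condition on $n$ yields
$$\Big|\bar g_n(z)-g_\lambda(z)-\frac{W(K_z)}m\Big|\le R(1-\gamma\lambda)^{\lfloor n/2\rfloor}\|\eta_0\|\le\frac{e^{1/4}\delta}5\le\frac{3\delta}{10}.$$
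By (A4), for almost every $z$, a wrong sign at $z$ forces $W(-\operatorname{sign}(g_*(z))K_z)\ge m\delta/5$. By Proposition 2(a), this has probability at most $e^{-m\Lambda/100}$. Then (2) and $m\ge n/2$ give (6).

For (7), let $\tau=cn\delta^2/(M^2V+\delta MR^2/\lambda)$. If $\tau<1$, the bound is trivial. Otherwise apply Proposition 2(b) to the vectors $K_z/R$, with $v=V/R^2$. With probability at least $1-5e^{-\tau}$, for almost every $z$,
$$\frac{|W(K_z)|}m\le5000M\Big(R\sqrt{\frac{\operatorname{Tr}D}n}+\sqrt{\frac{V\tau}n}+\frac{R^2\tau}{\lambda n}\Big)\le5000\,\delta\,\big(C^{-1/2}+c^{1/2}+c\big).$$
For suitable $c$ and $C$ this is less than $\delta/5$, and then $\mathcal R(\bar g_n)=\mathcal R^*$. ∎

## C. Minimax lower bound

Replacing $(K,\lambda)$ by $(K/R^2,\lambda/R^2)$ leaves $g_\lambda$ unchanged, so we assume $R=1$. We use the linear kernel on the unit ball of $\mathbb R^3$, with canonical basis $e_1,e_2,e_3$.

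We construct $\rho_\sigma$, $\sigma=\pm1$, and a point $z$ such that the Bayes label of $z$ is $\sigma$ and a mistake at $z$ costs at least $\Lambda$. Write $1-\chi=\sum\sqrt{\rho_+\rho_-}$ for the Hellinger affinity.

**Case $2\le M\le12$.** The point $z=e_1$ has mass $\lambda$ and $g_*(z)=\sigma\delta$. The remaining mass is on $e_2$, with label $1$. Then $g_\lambda(z)=\sigma\delta/2$ and $g_\lambda(e_2)=1-\lambda$, so the assumptions hold. A mistake at $z$ costs $\lambda\delta\ge\Lambda$, and
$$\chi=\lambda(1-\sqrt{1-\delta^2})\le\lambda\delta^2\le144\Lambda.$$

**Case $M>12$.** Let $\alpha=12\delta/M\le1$. The labels are deterministic, so (A1) holds.

| point | mass | label |
|---|---|---|
| $e_1/M$ and $e_2/M$ | $4\lambda M^2$ each | $1$ |
| $e_1$ | $\lambda(1-\sigma\alpha)$ | $1$ |
| $e_2$ | $\lambda(1+\sigma\alpha)$ | $1$ |
| $z=(e_1-e_2)/2$ | $\Lambda$ | $\sigma$ |
| $e_3$ | the rest | $1$ |

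The mass of $e_3$ is at least $1/5-3\lambda\ge\lambda$, so $g_\lambda(e_3)\in[1/2,1]$.

First omit the term of $z$ from the ridge objective. The normal equations then have a diagonal matrix $H\succcurlyeq\lambda I$, and their solution $\vartheta$ satisfies
$$\vartheta_1=1+\frac{4M-5}{6-\sigma\alpha},\qquad\vartheta_2=1+\frac{4M-5}{6+\sigma\alpha},\qquad\sigma\langle\vartheta,z\rangle=\frac{(4M-5)\alpha}{36-\alpha^2}\in[\delta,2\delta].$$
Both $\vartheta_1$ and $\vartheta_2$ lie in $[4M/7,4M/5]$.

Restoring the term of $z$ adds to $\vartheta$ the vector
$$\Lambda\,(\sigma-\langle\vartheta,z\rangle)\,(H+\Lambda zz^\top)^{-1}z,$$
whose norm is at most $\Lambda/\lambda\le1/144$. The new value at $z$ is a convex combination of $\langle\vartheta,z\rangle$ and $\sigma$. Thus $y\,g_\lambda(x)\in[\delta/2,M]$ at every point of the table, which gives (A4) and $|y-g_\lambda(x)|\le M$. Finally,
$$\chi=\Lambda+2\lambda(1-\sqrt{1-\alpha^2})\le\Lambda+2\lambda\alpha^2=289\Lambda.$$

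**Conclusion.** In both cases $\chi\le\min\{289\Lambda,1/2\}$. By Le Cam's inequality (Tsybakov, 2009, Chapter 2), the two error probabilities of any test between $\rho_+^{\otimes n}$ and $\rho_-^{\otimes n}$ sum to at least $\frac12(1-\chi)^{2n}\ge\frac12e^{-4n\chi}$. Applying this to the test $\operatorname{sign}\hat g(z)$ proves Theorem 5. ∎

## D. Upper bounds without regularization

From now on $\lambda=0$, so that $\varepsilon_k=r_kK_{x_k}$ and $\mathbb E(r_k|x_k)=0$. With $f=K_z$, identity (4) reads
$$m\big(\bar g_n(z)-g_*(z)\big)=\frac1\gamma\langle u_0,\eta_0\rangle+\sum_{k=1}^nr_ku_k(x_k).\tag{10}$$
Constants $c,C$ may change from line to line. In D.1 and D.2 they depend only on $K$ and $\rho_{\mathcal X}$.

### D.1 An interpolation inequality

Let $\nu(f)=\int\min\{f^2,1\}\,d\rho_{\mathcal X}$.

**Lemma 9.** *Assume (A5) and (A6). If $z\in\mathcal S$, $\|f\|\le B$ and $0<\varrho\le1$, then $|f(z)|\le\Omega_{B,\varrho}(\nu(f))$, where*
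$$\Omega_{B,\varrho}(t)=C\big(\varrho^{-d/2}t^{1/2}+B\varrho^{s_0-d/2}+Bt^{s_0/d-1/2}\big).$$

The function $\Omega_{B,\varrho}$ is nonnegative and nondecreasing. It is concave because $s_0\le3d/2$.

*Proof.* Write $\nu=\nu(f)$. If $\nu=0$, then $f(z)=0$ by continuity. Otherwise let $r=\max\{\varrho,(2\nu/c_\rho)^{1/d}\}$. If $r>1$, then $\nu>c_\rho/2$ and the bound $|f(z)|\le RB$ suffices. Assume now $r\le1$.

The space $\mathcal H$ embeds continuously in $W^{s_0,2}(\mathbb R^d)$. With $k=\lceil s_0\rceil$, Cauchy–Schwarz gives
$$\int_{|\omega|>1/r}|\hat f|\le CBr^{s_0-d/2},\qquad\int_{|\omega|\le1/r}|\omega|^k|\hat f|\le CBr^{s_0-d/2-k}.$$
Let $p$ be the Taylor polynomial of degree $k-1$ at $z$ of the low-frequency part of $f$. The two bounds imply $|f-p|\le CBr^{s_0-d/2}$ on $B(z,r)$.

Put $a=(2\nu/(c_\rho r^d))^{1/2}\le1$. By Markov's inequality, $\rho_{\mathcal X}(|f|>a)\le\nu/a^2=c_\rho r^d/2$. By (A6), the set $E=\{x\in B(z,r):|f(x)|\le a\}$ therefore has Lebesgue measure at least $cr^d$.

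The Remez inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_{\mathcal B}|p|\le\big(4d\,|\mathcal B|/|E|\big)^{\deg p}\sup_E|p|$$
for a convex body $\mathcal B\subset\mathbb R^d$ and a measurable $E\subset\mathcal B$ of positive measure. Hence $|f(z)|\le C(a+Br^{s_0-d/2})$. Substituting $a$ and $r$ gives the lemma. ∎

### D.2 Proof of Proposition 3

Let $\epsilon=\sqrt{\tau/N}$ and $B=\sqrt{2\gamma\tau}$. Since $\tau/n\le h^d$ and $h^{2s_0}=1/(\gamma n)$,
$$\Omega_{B,h}(8\tau/n)\le C\big(h^{-d/2}\sqrt{\tau/n}+Bh^{s_0-d/2}\big)\le C_1\epsilon .$$
Set $T=(C_1+3)n\epsilon/\tau$. From $\tau\le N\le n$ we get $n\epsilon\ge\tau\ge1$, and so $T\ge1$.

Let $Z_k=\min\{u_k(x_k)^2/T^2,1\}$. By Lemma 7, there is an event of probability at least $1-e^{-\tau}$, depending only on the inputs, on which
$$\sum_{k\ge j}\nu(u_k/T)\le2\sum_{k\ge j}Z_k+2\tau\qquad\text{for all }j\ge1.$$
On this event we prove by downward induction that $S_j:=\sum_{k\ge j}|u_k(z)|\le T^2\tau$ for all $j\ge0$.

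First, $S_n=\gamma R^2\le1$. Suppose that $S_j\le T^2\tau$ for some $j\ge1$. By (5), $\|u_k/T\|\le B$ for all $k\ge j$, and $\sum_{k\ge j}Z_k\le2\tau+1\le3\tau$. Thus $\sum_{k\ge j}\nu(u_k/T)\le8\tau$. This sum has at most $n$ terms, so Lemma 9 and Jensen's inequality give
$$S_j\le Tn\,\Omega_{B,h}(8\tau/n)\le C_1Tn\epsilon.$$
Moreover,
$$|u_{j-1}(z)|\le R\|u_j\|+\gamma R^2\le T\sqrt{2\tau}+1\le3Tn\epsilon.$$
Hence $S_{j-1}\le(C_1+3)Tn\epsilon=T^2\tau$, which completes the induction.

Now (5) with $j=0$ gives $\|u_0\|\le T\sqrt{2\gamma\tau}$ and $\sum_ku_k(x_k)^2\le2T^2\tau$. Given the inputs, the $r_k$ are independent and centered, and each lies in an interval of length $2$. By Hoeffding's inequality, $|\sum_kr_ku_k(x_k)|\le2T\tau$ with conditional probability at least $1-2e^{-\tau}$. Then (10) yields
$$|\bar g_n(z)-g_*(z)|\le\frac{T\tau}m\Big(2+\|\eta_0\|\sqrt{\frac2{\gamma\tau}}\Big).$$
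Since $T\tau/m\le2(C_1+3)\sqrt{\tau/N}$, the proposition follows. ∎

### D.3 Proof of Theorem 6(a)

We have $N/R^2\ge\gamma N=(\gamma n)^{1-d/(2s_0)}$. So both $N$ and $\gamma N$ grow at least as a positive power of $\gamma n$.

Apply Proposition 3 with $\tau=c_1N$. For $c_1$ small and $t_0$ large, each $z\in\mathcal S$ satisfies $|\bar g_n(z)-g_*(z)|\le\delta/2$ with probability at least $1-3e^{-c_1N}$.

On every sample path, $\|\bar g_n-g_*\|\le\|\eta_0\|+2R\gamma n$. The unit ball of $\mathcal H$ is uniformly Hölder continuous by Sobolev embedding, and $\mathcal S$ is bounded by (A6). Hence there is a deterministic net of at most $(\gamma n)^C$ points of $\mathcal S$ on which the maximum of $|\bar g_n-g_*|$ is within $\delta/4$ of its supremum over $\mathcal S$.

A union bound and (A1) give $\mathbb P(\mathcal R(\bar g_n)\ne\mathcal R^*)\le3(\gamma n)^Ce^{-c_1N}$. This is at most $e^{-c_1N/2}$ for large $t_0$. ∎

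### D.4 Proof of Theorem 6(c)

Here $r_k=0$ almost surely, so $\|\eta_k\|^2\le\|\eta_{k-1}\|^2-\gamma\eta_{k-1}(x_k)^2$. After one additional step, this gives $\|\eta_k\|\le\|\eta_0\|$ and $\sum_{k=0}^n\eta_k(x_{k+1})^2\le\|\eta_0\|^2/\gamma$.

Apply Lemma 7 in the forward order. With probability at least $1-e^{-cn}$,
$$\sum_{k=0}^n\nu(\eta_k)\le2\|\eta_0\|^2/\gamma+2cn.$$
On this event, Lemma 9 and Jensen's inequality give
$$\sup_{\mathcal S}|\bar g_n-g_*|\le\Omega_{\|\eta_0\|,\varrho}\Big(\frac{4\|\eta_0\|^2}{\gamma n}+4c\Big).$$
Choose $\varrho$ small, and then $c$ small and $t_0$ large. The right side is then less than $\delta$. ∎

## E. Lower bounds without regularization

Since $\mathcal R^*>0$, the open set $\{|g_*|<1\}$ has positive mass. It therefore contains a Lebesgue point $x_0\in\mathcal S$ of the density at which the density is positive.

By (A1) and continuity, $g_*(x_0)\ne0$. After changing the signs of the labels and of $g_0$ if necessary, there are $c_0,r_0\in(0,1)$ such that $0\le g_*\le1-c_0$ on $B_0=B(x_0,2r_0)$. On $B_0$, each label has conditional probability at least $c_0/2$.

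By (2), it suffices to bound from below the probability of a wrong sign at $z$, uniformly over a fixed set of positive mass. Constant prefactors can be absorbed in the exponent because $N\ge1$ for large $t_0$.

### E.1 The case $s\le3d/2$

Fix a smooth $\psi$ supported in the unit ball, with $0\le\psi\le1$ and $\psi(0)=1$. Let $z\in\mathcal S\cap B(x_0,r_0)$ and $r=Lh$, where the constant $L$ is chosen below. For large $t_0$ we have $r\le r_0$.

Put $g'=g_*-\psi((\cdot-z)/r)$. This function belongs to $\mathcal H$, takes values in $[-1,1]$ on $\mathcal S$, and satisfies $g'(z)\le-c_0$. By scaling,
$$\|g'-g_*\|^2\le Cr^{d-2s}=CL^{d-2s}\gamma N .$$

Let $\rho'$ have marginal $\rho_{\mathcal X}$ and regression function $g'$. Proposition 3 does not use (A1), so it applies to $\rho'$. With $\tau=2$ it shows that, with probability at least $1/2$ under $\rho'$,
$$|\bar g_n(z)-g'(z)|^2\le C\Big(\frac1N+\frac{\|\eta_0\|^2}{\gamma N}+L^{d-2s}\Big).$$
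This is less than $c_0^2$ once $L$, and then $t_0$, are large. So the event $E=\{\bar g_n(z)<0\}$ has probability $\mathbb P'(E)\ge1/2$ under $\rho'$.

The two distributions differ only over $B(z,r)\subset B_0$, where $d\rho'/d\rho\le2/c_0$. Hence $n\,\mathrm{KL}(\rho'\|\rho)\le Cnr^d=CL^dN$. The data-processing inequality gives
$$n\,\mathrm{KL}(\rho'\|\rho)\ge\mathbb P'(E)\ln\frac1{\mathbb P(E)}-\ln2.$$
Thus $\mathbb P(E)\ge\frac14e^{-2CL^dN}$. On $E$, the sign at $z$ is wrong for $\rho$. ∎

### E.2 The case $s>3d/2$

Here $N=n(\gamma n)^{-1/3}$ and $s>d/2+1$. The function $\kappa$ is then positive, even and of class $C^2$, so $|\kappa(w)-\kappa(0)|\le C|w|^2$. For Matérn and Gaussian kernels, $\nabla\kappa(w)\ne0$ whenever $w\ne0$.

Fix $z_0\in\mathcal S\setminus\{x_0\}$, and write $\nabla\kappa(x_0-z_0)=G\mathbf e$ with $G>0$ and $|\mathbf e|=1$. There is a ball $B_1$ centered at $z_0$ such that $|\nabla\kappa(x-z)-G\mathbf e|\le G/4$ for all $z\in B_1$ and all $x$ in a neighborhood of $x_0$.

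Let $B_\pm=B(x_0\pm2\epsilon\mathbf e,\epsilon)$. For small $\epsilon$, these balls lie in $B_0$, and they have mass at least $c\epsilon^d$ because $x_0$ is a Lebesgue point. The mean value theorem gives
$$K(x,z)-K(x',z)\ge2\epsilon G-6\epsilon G/4=\epsilon G/2\qquad(x\in B_+,\ x'\in B_-,\ z\in B_1).\tag{11}$$

For a constant $L\ge1$ chosen below, set
$$\ell=\lceil LN\rceil,\qquad\epsilon=(\gamma\ell)^{-1/2},\qquad J=\{n-2\ell+1,\dots,n\}.$$
For large $t_0$, $\epsilon$ is small and $2\ell\le n/2$. Let $(\sigma_k)_{k\in J}$ be the alternating signs $+,-,+,\dots$

Fix $z\in B_1\cap\mathcal S$. We condition on any sequence of inputs such that $x_k\in B_{\sigma_k}$ for all $k\in J$. The set of such sequences has probability at least $(c\epsilon^d)^{2\ell}$.

**Step 1: the labels in $J$ have large total weight.** Define $v_k=0$ for $k\le n-2\ell$, and $v_k=v_{k-1}+\gamma\sigma_kK_{x_k}$ for $k\in J$. For $k\in J$ this can be written
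$$v_k=A_kv_{k-1}+\gamma b_kK_{x_k},\qquad b_k=\sigma_k+v_{k-1}(x_k).$$
The function $v_{k-1}$ is a sum of at most $\ell$ differences $\gamma(K_x-K_{x'})$ and at most one unpaired term $\gamma K_x$. All the points involved are within $6\epsilon$ of $x_k$. Therefore $|b_k|\le2+C\gamma\ell\epsilon^2\le C$, with $C$ independent of $L$.

After $i$ complete pairs, $v_k(z)\ge i\gamma\epsilon G/2$ by (11). The intermediate values are nonnegative because $\kappa>0$. Applying (4) to the sequence $(v_k)$ gives
$$\sum_{k\in J}b_ku_k(x_k)=\sum_{k\in J}v_k(z)\ge\frac{G\gamma\epsilon\ell^2}4=\frac{G\sqrt\gamma\,\ell^{3/2}}4\ge\frac{GL^{3/2}n}4 .$$
Hence $\sum_{k\in J}|u_k(x_k)|\ge c_2L^{3/2}n$, with $c_2>0$ independent of $L$.

**Step 2: the other terms are of order $n$.** We have $\|u_k\|\le\gamma mR$, and so $|u_k(z)|\le m$. By (5), $\sum_ku_k(x_k)^2\le2m^2$. By Chebyshev's inequality, $|\sum_{k\notin J}r_ku_k(x_k)|\le2m$ with conditional probability at least $1/2$. On this event, (10) gives
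$$\Big|m\bar g_n(z)-\sum_{k\in J}r_ku_k(x_k)\Big|\le n\,(3+R\|\eta_0\|).$$

**Step 3: choice of the labels.** Given the inputs, the labels in $J$ are independent of the event of Step 2. With conditional probability at least $(c_0/2)^{2\ell}$, they all satisfy
$$y_k=-\operatorname{sign}(g_*(z))\operatorname{sign}(u_k(x_k)).$$
For $k\in J$, the residual $r_k$ has the sign of $y_k$, and $|r_k|\ge c_0$. On the intersection of the two events,
$$\operatorname{sign}(g_*(z))\,m\bar g_n(z)\le n\big(3+R\|\eta_0\|-c_0c_2L^{3/2}\big).$$
We fix $L$ large enough that the right side is negative.

The sign at $z$ is therefore wrong with probability at least $\frac12(cc_0\epsilon^d/2)^{2\ell}$. Since $\ell\le2LN$ and $\epsilon\ge(\gamma n)^{-1/2}$, this is at least $e^{-CN\ln(\gamma n)}$. ∎
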